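# Effective Interference in Arbitrary Multi-hop CDMA Networks: A Worst-Case Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

*The effective-interference formula of Tse and Hanly, extended to multi-hop networks by Betz and Poor, predicts the performance of linear MMSE receivers under random spreading. It is shown that assigning the sequences turns this prediction into a worst-case guarantee. For every sufficiently large processing gain $N$ there is one binary codebook, of size polynomial in $N$, with the following property. In any synchronous network, with any number of nodes and any gains and powers, if the Tse–Hanly condition holds at every receiver with margin $9N^{-1/9}$, then codewords can be assigned so that all links meet their SINR targets at those powers. No smaller additive measure of interference has this property. Without a power limit, networks with effective load at most $\Lambda$ per receiver therefore need $(1+o(1))\Lambda$ chips per symbol in the worst case, whereas orthogonal signaling is shown to need exactly $\lfloor2\Lambda\rfloor+1$. When the power limit is high enough, a bound on every node's energy efficiency at Nash equilibrium follows. The codebook result is existential and asymptotic in $N$.*

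## 1 Introduction

In a multi-hop CDMA network, one spreading sequence is heard at many receivers, each through a different gain and among different interferers. Betz and Poor [1] studied energy-efficient power control in such networks. Their main tool is an extension of the formula of Tse and Hanly [2], under which each interferer costs a linear minimum mean-square error (MMSE) receiver a definite fraction of one dimension. They obtain an admission condition that adds up these fractions, assuming random sequences, independent identically distributed gains, and a number of nodes proportional to the processing gain $N$. We ask whether these assumptions are needed. *If the fractions fit at every receiver of a given network, must there be sequences that serve all of its links at once?*

For a single receiver, Viswanath, Anantharam and Tse [3] showed that optimal sequences attain the user capacity of [2] exactly. Small optimal sequence sets [4] and games with sequence choice [5] have been studied in the same setting. These constructions shape one covariance matrix, whereas a network has one at each receiver. Large-system analyses of ad hoc networks, such as [6], keep the sequences random. Random binary sequences cannot answer our question, because in a large enough network two conflicting links will draw the same one.

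The guarantees we know for arbitrary gains charge more for each interferer. Let $a$ be its received power relative to the total that the link can tolerate. Zero forcing, as in topological interference management [7], charges a full dimension. Scheduling by the coloring theorem of Bang-Jensen and Halldórsson [8] charges $2\min\{1,a\}$. The Tse–Hanly charge is only $a/(1+a)$.

We prove that $a/(1+a)$ suffices in every network, up to a margin that vanishes as $N\to\infty$ and does not depend on the network. The difficulty is that a receiver's load limits how many nodes it hears strongly, but nothing limits how many receivers hear one node. The usual application of the local lemma to directed coloring needs both limits (see [9, Theorem 4]). We get around this by sorting the nodes into levels and by building a codebook that obeys the Tse–Hanly bound for all interference patterns simultaneously.

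Sections 2 and 3 describe the network and the game. Section 4 proves the guarantee and applies it to energy efficiency. Section 5 shows that the charge cannot be lowered and finds the exact worst case for orthogonal signaling. Examples and a conclusion follow in Sections 6 and 7.

## 2 System Model

We use the synchronous model of [1]. Node $k\in\{1,\dots,K\}$ transmits to its next hop $m(k)$ with power $p_k$ and unit-norm sequence $\mathbf s_k\in\mathbb R^N$. A sequence is *binary* if its entries are $\pm N^{-1/2}$. Let $g_{kj}\ge0$ be the power gain from node $j$ to $m(k)$, with $g_{kk}>0$. No other assumption is made on the gains. The convention of [1] that a relay does not hear itself is the case $g_{k,m(k)}=0$.

With noise variance $\sigma^2>0$, the signal-to-interference-plus-noise ratio (SINR) of the MMSE receiver for link $k$ is

$$\gamma_k=p_kg_{kk}\,\mathbf s_k^T\Big(\sigma^2\mathbf I+\sum_{j\ne k}p_jg_{kj}\mathbf s_j\mathbf s_j^T\Big)^{-1}\mathbf s_k. \tag{1}$$

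Given positive powers and targets $\bar\gamma_k>0$, define

$$\eta_k=\frac{\bar\gamma_k\sigma^2}{p_kg_{kk}},\qquad a_{kj}=\frac{\bar\gamma_kp_jg_{kj}}{p_kg_{kk}}\quad(j\ne k),\qquad a_{kk}=0.$$

Link $k$ meets its target if and only if

$$\mathbf s_k^T\Big(\eta_k\mathbf I+\sum_ja_{kj}\mathbf s_j\mathbf s_j^T\Big)^{-1}\mathbf s_k\ge1. \tag{2}$$

Let $\phi(a)=a/(1+a)$. This function is increasing, concave and subadditive, and $\phi(ta)\le t\phi(a)$ for $t\ge1$. We call $\sum_j\phi(a_{kj})$ the *load* of link $k$. The Tse–Hanly approximation [1, eq. (42)] predicts that the link meets its target exactly when

$$\eta_k+\frac1N\sum_j\phi(a_{kj})\le1. \tag{3}$$

## 3 The Noncooperative Power-Control Game

In the game $\mathcal G$ of [1], the sequences are fixed. Each node chooses a linear receiver for its link and a power in $[0,P_{\max}]$ to maximize

$$u_k=Rf(\gamma_k)/p_k,$$

with $u_k=0$ at zero power. Here $R$ is the information rate and $f$ is strictly increasing and sigmoidal, so that $f(\gamma)/\gamma$ increases up to a unique maximizer $\gamma^*$ and then decreases. This game has a unique Nash equilibrium [1, 10]. An outcome is *SINR-balanced* if $\gamma_k=\gamma^*$ for all $k$.

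For a codebook $\mathcal Z$, let $\mathcal G_{\mathcal Z}$ be the game in which each node also chooses its sequence from $\mathcal Z$. Since $\gamma_k\le p_kg_{kk}/\sigma^2$, no choice of sequences, receivers and powers gives node $k$ more than

$$u_k^0=R\,\frac{f(\gamma^*)}{\gamma^*}\,\frac{g_{kk}}{\sigma^2}.$$

The following comparison is a standard monotonicity argument in the manner of Yates [10].

**Lemma 3.1.** *Consider a pure Nash equilibrium $\mathbf p$ of either game, and let $\bar{\mathbf p}\in(0,P_{\max}]^K$. Suppose that at the powers $\bar{\mathbf p}$, with the other nodes keeping their equilibrium sequences, each node has a permitted sequence whose MMSE SINR is at least $\gamma^*$. Then the equilibrium is SINR-balanced and $\mathbf p\le\bar{\mathbf p}$.*

*Proof.* Let $\kappa_k$ be the largest value of $\gamma_k/p_k$ available to node $k$ against the others' equilibrium strategies. Its best response attains $\kappa_k$ and has $p_k=\min\{P_{\max},\gamma^*/\kappa_k\}$.

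Put $t=\max\{1,\max_jp_j/\bar p_j\}$. Each covariance matrix in (1) is at most $t$ times its value at $\bar{\mathbf p}$, strictly so if $t>1$. Hence $\gamma^*/\kappa_k\le t\bar p_k$, strictly if $t>1$. If $t>1$, this contradicts $p_k=t\bar p_k$ at a maximizing node. So $t=1$ and $p_k=\gamma^*/\kappa_k\le\bar p_k$ for all $k$. □

## 4 Networks of Arbitrary Size: The Tse–Hanly Condition as a Guarantee

Throughout this section,

$$\epsilon=N^{-1/9},\qquad\delta_N=9\epsilon,\qquad Q=N^{34},$$

and $N$ exceeds an absolute constant. We have not tried to optimize the exponents.

**Theorem 4.1.** *For every sufficiently large $N$ there is a codebook $\mathcal Z$ of $Q$ binary sequences with the following property. Take any $K$, any gains, any positive powers and any targets such that*

$$\eta_k+\frac1N\sum_j\phi(a_{kj})\le1-\delta_N\qquad\text{for all }k. \tag{4}$$

*Then there are $\mathbf s_1,\dots,\mathbf s_K\in\mathcal Z$ for which, at these powers, $\gamma_k\ge\bar\gamma_k$ for all $k$.*

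The assignment depends on the network, but the codebook does not.

### 4.1 Proof of Theorem 4.1

We use three published results. The $C_i$ are positive absolute constants.

* **Hanson–Wright inequality** [11]. If $\mathbf x$ has independent uniform $\pm1$ entries, then
$$\mathbb P\{|\mathbf x^T\mathbf H\mathbf x-\operatorname{tr}\mathbf H|>t\}\le2\exp\big(-C_0\min\{t^2/\|\mathbf H\|_F^2,\ t/\|\mathbf H\|\}\big).$$
* **Sparsification** [12]. For finitely many $\mathbf v_c\in\mathbb R^N$ and $0<\epsilon<1$, there are $t_c\ge0$, at most $C_1N/\epsilon^2$ of them nonzero, with
$$\sum\mathbf v_c\mathbf v_c^T\preceq\sum t_c\mathbf v_c\mathbf v_c^T\preceq(1+\epsilon)\sum\mathbf v_c\mathbf v_c^T.$$
* **Lovász local lemma** [13]. Consider finitely many events, each determined by some of a family of independent variables. Suppose there are $x_E\in(0,1)$ with $\mathbb P(E)\le x_E\prod(1-x_{E'})$, the product running over the other events that share a variable with $E$. Then with positive probability none of the events occurs.

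We first construct the codebook. For $\eta>0$ and $\mathbf w\in[0,\infty)^Q$, write

$$\mathbf A(\eta,\mathbf w)=\eta\mathbf I+\sum_cw_c\mathbf z_c\mathbf z_c^T,\qquad\Phi(\eta,\mathbf w)=\eta+\frac1N\sum_c\phi(w_c).$$

**Lemma 4.2.** *There are binary sequences $\mathbf z_1,\dots,\mathbf z_Q$ such that:*

*(i) for distinct chips $\alpha,\beta$, the number $\xi_{\alpha\beta}=\frac NQ\sum_cz_c(\alpha)z_c(\beta)$ satisfies $|\xi_{\alpha\beta}|\le N^{-2}$;*

*(ii) whenever $\Phi(\eta,\mathbf w)\le1-8\epsilon$, at most $N^2$ indices $c$ have $\mathbf z_c^T\mathbf A(\eta,\mathbf w)^{-1}\mathbf z_c<1$.*

*Proof.* Draw the $\mathbf z_c$ independently and uniformly. By Hoeffding's inequality, (i) holds with probability $1-o(1)$. We prove (ii) in three steps.

*Step 1: one pattern.* Fix $(\eta,\mathbf w)$ with $\eta\ge\epsilon$ and $\Phi(\eta,\mathbf w)\le1-3\epsilon$. Let $\mathbf A=\mathbf A(\eta,\mathbf w)$ and $\mu=N^{-1}\operatorname{tr}\mathbf A^{-1}$. Let $\mathbf A_X$ be $\mathbf A$ with the terms indexed by $X$ deleted, and put $b=\lfloor\epsilon^2N\rfloor$. If $\|\mathbf H\|\le1/\epsilon$ and $\mathbf H$ is independent of $\mathbf z_c$, the Hanson–Wright inequality gives

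$$\mathbb P\{|\mathbf z_c^T\mathbf H\mathbf z_c-N^{-1}\operatorname{tr}\mathbf H|>\epsilon\mid\mathbf H\}\le\varrho:=2e^{-C_0\epsilon^4N}. \tag{5}$$

Call $c$ *large* if $\mathbf z_c^T\mathbf A_{\{c\}}^{-1}\mathbf z_c>\mu+2\epsilon$. Suppose that $X$ consists of $b$ large indices. Deleting one rank-one term raises the trace of the inverse by at most $1/\eta$, so $N^{-1}\operatorname{tr}\mathbf A_X^{-1}\le\mu+\epsilon$. Thus every $c\in X$ satisfies

$$\mathbf z_c^T\mathbf A_X^{-1}\mathbf z_c\ge\mathbf z_c^T\mathbf A_{\{c\}}^{-1}\mathbf z_c>N^{-1}\operatorname{tr}\mathbf A_X^{-1}+\epsilon.$$

For fixed $X$, the vectors $\mathbf z_c$ with $c\in X$ are independent of one another and of $\mathbf A_X$. By (5) and a union bound over $X$, there are fewer than $b$ large indices, except with probability $(Q\varrho)^b$.

Assume that there are fewer than $b$. Taking the trace of $\mathbf A^{-1}\mathbf A$ and using the Sherman–Morrison formula gives the identity that underlies [2]:

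$$1=\eta\mu+\frac1N\sum_c\phi\big(w_c\mathbf z_c^T\mathbf A_{\{c\}}^{-1}\mathbf z_c\big).$$

If $\mu<1+\epsilon$, the right side is at most

$$(1+3\epsilon)\Phi(\eta,\mathbf w)+b/N\le1-8\epsilon^2,$$

which is impossible. Hence $\mu\ge1+\epsilon$.

The vectors $\mathbf z_c$ with $w_c=0$ are independent of $\mathbf A$. By (5) again, fewer than $b$ of them have $\mathbf z_c^T\mathbf A^{-1}\mathbf z_c<\mu-\epsilon$, except with probability $(Q\varrho)^b$. We conclude that, except with probability

$$2(Q\varrho)^b\le\exp(-C_2N^{4/3}), \tag{6}$$

fewer than $b$ indices outside the support of $\mathbf w$ have $\mathbf z_c^T\mathbf A^{-1}\mathbf z_c<1$.

*Step 2: a finite family of patterns.* Fix $T\ge2N$ and let $M=\lceil(C_1+2)N/\epsilon^2\rceil$. Consider the pairs with $\Phi(\eta,\mathbf w)\le1-3\epsilon$ in which $\eta$ is a positive multiple of $\epsilon$ and $\mathbf w$ has at most $M$ nonzero entries, all in

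$$V=\{\phi^{-1}(i/N):1\le i<N\}\cup\{T\}.$$

There are at most $N(QN+1)^M=\exp(O(N^{11/9}\log N))$ such pairs. By (6), the conclusion of Step 1 holds for all of them with probability $1-o(1)$, uniformly in $T$. Fix a codebook for which this and (i) hold. For each pair in the family, at most $M+b\le N^2$ indices have $\mathbf z_c^T\mathbf A^{-1}\mathbf z_c<1$.

*Step 3: all patterns.* Let $\Phi(\eta,\mathbf w)\le1-8\epsilon$ and $\max_cw_c\le T$. At most $2N/\epsilon$ weights exceed $\epsilon$, and we keep these. Apply sparsification to the vectors $\sqrt{w_c}\,\mathbf z_c$ with $w_c\le\epsilon$, and let $w_c'=t_cw_c$ be their new weights. Taking traces, with sums over these indices only,

$$\sum\phi(w_c')\le\sum w_c'\le(1+\epsilon)\sum w_c\le(1+\epsilon)^2\sum\phi(w_c).$$

So $\Phi$ rises by at most $3\epsilon$, every weight is still at most $T$, and at most $M$ weights are nonzero.

Now round each nonzero weight up to an element of $V$, and round $\eta$ up to a multiple of $\epsilon$. This raises $\Phi$ by at most $M/N^2+\epsilon\le2\epsilon$. The resulting pair belongs to the family of Step 2, and its matrix dominates $\mathbf A(\eta,\mathbf w)$. This proves (ii) for weights at most $T$.

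There are only finitely many codebooks, so one of them works for arbitrarily large $T$. □

Let $\mathcal Z$ be the codebook of Lemma 4.2. If several interferers use the same codeword, their weights add, and by subadditivity this does not increase $\Phi$. Thus, whatever its interferers choose, a link has at most $N^2$ bad codewords. It remains to make all the choices consistent.

Weighting the vertices of a digraph by a left Perron vector is an idea of Ball (see [14]). We use such weights to define levels, and we treat the levels in turn while keeping conditional failure probabilities small, a device familiar from Beck [15].

*Proof of Theorem 4.1.* Put $\theta_{kj}=\phi(a_{kj})$. By (4), the matrix $\Theta=(\theta_{kj})$ has row sums at most $N$.

*Step 1: levels.* Define $\boldsymbol\pi^T=\mathbf 1^T\sum_{n\ge0}(\Theta/2N)^n$. Then

$$\pi_j\ge1,\qquad\sum_k\pi_k\theta_{kj}\le2N\pi_j. \tag{7}$$

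Let $D=4N^5$, and give node $j$ the level $\ell(j)=\lfloor\log_D\pi_j\rfloor$. For $i\ge0$, put $h_i=2^{-i}N^{-4}$. Inequality (7) has two consequences.

* **(L1)** If $\theta_{kj}>h_i$, then $\ell(j)\ge\ell(k)-\max\{1,i\}$. Indeed, $\pi_k\le2^{i+1}N^5\pi_j\le D^{\max\{1,i\}}\pi_j$.
* **(L2)** For fixed $j$, at most $2ND/h_i=8N^{10}2^i$ nodes $k$ have both $\ell(k)\ge\ell(j)$ and $\theta_{kj}>h_i$. Indeed, each such node has $\pi_k>\pi_j/D$.

Call $j$ *strong* for $k$ if $\theta_{kj}>h_0$. A link has at most $N^5$ strong interferers, and all have level at least $\ell(k)-1$. Let

$$W_k=\{j:0<\theta_{kj}\le h_0,\ \ell(j)\le\ell(k)\}.$$

Below, sequences not yet fixed are drawn independently and uniformly from $\mathcal Z$.

*Step 2: the nodes of $W_k$ act as white noise.* Partition $W_k$ into the groups

$$W(k,\ell,i)=\{j:\ell(j)=\ell,\ h_i<\theta_{kj}\le2h_i\},\qquad\ell\le\ell(k),\quad i\ge1.$$

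By (L1), at most $i+1$ of these are nonempty for given $k$ and $i$. For a nonempty group of size $n$, let $E(k,\ell,i)$ be the event that, for some chips $\alpha\ne\beta$,

$$\Big|\sum_{j\in W(k,\ell,i)}a_{kj}\big(Ns_j(\alpha)s_j(\beta)-\xi_{\alpha\beta}\big)\Big|>h_i\big(nN^{-2}+iN^3\big). \tag{8}$$

In this group $a_{kj}\le2\theta_{kj}\le4h_i$. Hoeffding's inequality gives

$$\mathbb P\{E(k,\ell,i)\}\le N^2\exp\Big(-\frac{(nN^{-2}+iN^3)^2}{32n}\Big)\le N^2\exp\Big(-\frac{n}{32N^4}-\frac{iN}{16}\Big). \tag{9}$$

For fixed $k$, the right sides of (8) add up to at most

$$N^{-2}\sum_j\theta_{kj}+N^{-1}\sum_{i\ge1}i(i+1)2^{-i}\le9/N.$$

Also, $|\xi_{\alpha\beta}|\sum_{j\in W_k}a_{kj}\le2/N$ by Lemma 4.2(i). If none of the events $E(k,\cdot,\cdot)$ occurs, every off-diagonal entry of $\sum_{j\in W_k}a_{kj}\mathbf s_j\mathbf s_j^T$ therefore has magnitude at most $11/N^2$. Its diagonal entries equal $N^{-1}\sum_{j\in W_k}a_{kj}$. Gershgorin's theorem then gives

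$$\eta_k\mathbf I+\sum_ja_{kj}\mathbf s_j\mathbf s_j^T\ \preceq\ \tilde{\mathbf A}_k:=\tilde\eta_k\mathbf I+\sum_{j\notin W_k}a_{kj}\mathbf s_j\mathbf s_j^T, \tag{10}$$

where

$$\tilde\eta_k=\eta_k+\frac1N\sum_{j\in W_k}a_{kj}+\frac{11}N.$$

*Step 3: the remaining failure events.* Let $B_k$ be the event that $\mathbf s_k^T\tilde{\mathbf A}_k^{-1}\mathbf s_k<1$. It depends only on $\mathbf s_k$, on the strong interferers of $k$, and on the levels above $\ell(k)$. Since

$$\sum_{j\in W_k}(a_{kj}-\theta_{kj})=\sum_{j\in W_k}a_{kj}\theta_{kj}\le2N^{-3},$$

condition (4) implies

$$\tilde\eta_k+\frac1N\sum_{j\notin W_k}\phi(a_{kj})\le1-9\epsilon+\frac{12}N\le1-8\epsilon.$$

The matrix $\tilde{\mathbf A}_k$ does not involve $\mathbf s_k$. By Lemma 4.2(ii) and subadditivity, for every choice of the other sequences,

$$\mathbb P\{B_k\mid(\mathbf s_j)_{j\ne k}\}\le N^2/Q=N^{-32}. \tag{11}$$

*Step 4: assignment, from the top level down.* We fix one level at a time, so that after level $\ell$ has been fixed:

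* **(a)** no event $E(k,\ell',i)$ with $\ell'\ge\ell$ occurs;
* **(b)** $B_k$ does not occur if $\ell(k)>\ell$;
* **(c)** $\mathbb P\{B_k\mid\text{levels}\ge\ell\}\le N^{-16}$ if $\ell(k)=\ell$.

The events in (a) and (b) are determined by the levels already fixed. All three conditions are vacuous above the highest level.

Suppose that they hold for $\ell+1$, and draw the sequences of level $\ell$. We must avoid the events $E(k,\ell,i)$ and the following *main events*.

* For $\ell(k)=\ell+1$, the event $B_k$. Its probability is at most $N^{-16}$, by (c).
* For $\ell(k)=\ell$, the event that (c) fails for $k$. Its probability is at most $N^{-16}$, by (11) and Markov's inequality.

Among the sequences of level $\ell$, the main event of $k$ depends only on those of $k$ and its strong interferers. It thus involves at most $N^5+1$ variables.

Set $x_E=2N^{-16}$ for main events and $x_E=N^2e^{-iN/16}$ for $E(k,\ell,i)$. By (L2), the sum of $x_E$ over the events involving any one variable is at most

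$$2N^{-16}(8N^{10}+1)+\sum_{i\ge1}8N^{10}2^i\,N^2e^{-iN/16}\le20N^{-6}.$$

All $x_E$ are at most $1/2$, so $1-x_E\ge e^{-2x_E}$. For an event involving $n$ variables, the product in the local lemma is therefore at least $\exp(-40nN^{-6})$. For a main event this exceeds $1/2$. For $E(k,\ell,i)$ it exceeds $\exp(-n/(32N^4))$, which suffices by (9). The local lemma now provides sequences for level $\ell$ that preserve (a)–(c).

Once level $0$ is fixed, every $B_k$ is determined, and (b) and (c) show that none occurs. By (a), inequality (10) holds for every $k$. Together these give (2) for all links. □

### 4.2 Energy Efficiency

Define

$$\lambda=\max_k\frac1N\sum_{j\ne k}\frac{\gamma^*g_{kj}}{g_{jj}+\gamma^*g_{kj}}. \tag{12}$$

A node that shares the receiver of $k$ contributes $\gamma^*/(1+\gamma^*)$ to the sum. Any other node contributes $\gamma^*G/(H+\gamma^*G)$, where $G$ is its cross gain and $H$ its primary gain. Thus $\lambda$ is the left side of the admission condition [1, eq. (28)], with the expectation replaced by the actual sum at the worst receiver.

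**Corollary 4.3.** *Let $N$ and $\mathcal Z$ be as in Theorem 4.1. Suppose that $\lambda<1-\delta_N$ and that*

$$\bar p_k:=\frac{\gamma^*\sigma^2}{g_{kk}(1-\lambda-\delta_N)}\le P_{\max}\qquad\text{for all }k.$$

*Then there is an assignment from $\mathcal Z$ for which the Nash equilibrium of $\mathcal G$ is SINR-balanced and satisfies*

$$p_k\le\bar p_k,\qquad u_k\ge(1-\lambda-\delta_N)\,u_k^0\qquad\text{for all }k. \tag{13}$$

*Every pure Nash equilibrium of $\mathcal G_{\mathcal Z}$ is also SINR-balanced and satisfies (13).*

*Proof.* At the powers $\bar{\mathbf p}$ and targets $\gamma^*$, we have $\eta_k=1-\lambda-\delta_N$ and $a_{kj}=\gamma^*g_{kj}/g_{jj}$, so (4) holds. The hypothesis of Lemma 3.1 follows from Theorem 4.1 for $\mathcal G$, and from Lemma 4.2(ii) for $\mathcal G_{\mathcal Z}$. Finally, $u_k=Rf(\gamma^*)/p_k\ge Rf(\gamma^*)/\bar p_k$. □

Since $u_k^0$ bounds all strategies, every nonnegatively weighted sum of utilities is at least $1-\lambda-\delta_N$ times its global optimum. That optimum may range over sequences as well as powers, and need not be SINR-balanced. We do not claim that $\mathcal G_{\mathcal Z}$ always has a pure equilibrium.

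## 5 A Worst-Case Optimization Problem

Condition (4) is not necessary in every network. We now show that it is nevertheless the best additive condition. The lower bound is the single-cell trace argument of [3].

Consider the *symmetric network* with a common target $\bar\gamma$, direct gains $1$, and all cross gains $a/\bar\gamma$, where $a>0$. Write its powers as $p_k=x_k\bar\gamma\sigma^2$.

**Proposition 5.1.** *If some real sequences and powers meet all targets in the symmetric network, then $\lambda_0:=K\phi(a)/N<1$ and*

$$\frac1K\sum_kx_k\ge\frac1{(1+a)(1-\lambda_0)}.$$

*Proof.* Let $\mathbf Y=a\sum_jx_j\mathbf s_j\mathbf s_j^T$. The Sherman–Morrison formula gives

$$ax_k\mathbf s_k^T(\mathbf I+\mathbf Y)^{-1}\mathbf s_k=\phi(a\gamma_k/\bar\gamma)\ge\phi(a).$$

Summing over $k$ and applying Jensen's inequality to the eigenvalues of $\mathbf Y$,

$$K\phi(a)\le\operatorname{tr}\mathbf Y(\mathbf I+\mathbf Y)^{-1}\le N\phi\Big(\frac aN\sum_kx_k\Big)<N.$$

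Both claims follow, since $aK/N=(1+a)\lambda_0$. □

Suppose that $\phi$ in (4) were replaced by a function that is smaller at some $a>0$, with any margin tending to zero. For large $N$, the symmetric network with $K=\lceil N/\phi(a)\rceil$ and large equal powers would satisfy the new condition. By Proposition 5.1, it cannot be served.

Similarly, take $\bar\gamma=\gamma^*$. At any SINR-balanced point of the symmetric network, some node has $u_k\le(1+a)(1-\lambda)u_k^0$. Letting $a\to0$ shows that the factor $1-\lambda$ in (13) is asymptotically sharp.

We next compare spreading with *orthogonal signaling*, in which the links are partitioned into $N$ classes and each class shares one vector of an orthonormal basis. This is equivalent to a schedule with $N$ slots. Say that a network with given targets has *load at most $\Lambda$* if some positive power vector gives every link load at most $\Lambda$.

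**Theorem 5.2.** *Allow power control with no power limit, and let $\Lambda>0$. The least $N$ that suffices for every network of load at most $\Lambda$ is*

*(i) between $\Lambda$ and $\Lambda+O(\Lambda^{8/9})$ as $\Lambda\to\infty$, with MMSE receivers and either real or binary sequences;*

*(ii) exactly $\lfloor2\Lambda\rfloor+1$, for every $\Lambda$, with orthogonal signaling.*

*Proof.* Let $J=\lfloor2\Lambda\rfloor+1$. The symmetric network with $a=1$ and $K=J$ has load $(J-1)/2\le\Lambda$. By Proposition 5.1 it needs $N>J/2>\Lambda$. No two of its links can share a class, since that would require both $x_j>x_k$ and $x_k>x_j$. This proves both lower bounds.

Scaling all powers up preserves the $a_{kj}$ and makes the $\eta_k$ arbitrarily small. By Theorem 4.1, any large $N$ with $N-9N^{8/9}>\Lambda$ therefore suffices. This proves (i).

For (ii) we use Lovász's minimal-partition argument [16] with Ball's weights [14]. The new point is to apply it to $\theta_{kj}=\phi(a_{kj})$ and then recover the true gains by power control.

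Choose $\Lambda'\in(\Lambda,J/2)$ and put $\boldsymbol\pi^T=\mathbf 1^T\sum_{n\ge0}(\Theta/\Lambda')^n$, so that $\sum_k\pi_k\theta_{kj}\le\Lambda'\pi_j$. Take a partition into $J$ classes, possibly empty, that minimizes the sum of $\pi_k\theta_{kj}$ over ordered pairs in a common class. Fix a class $S$, and let $r_j=\sum_{i\in S}\theta_{ji}$. Moving $j\in S$ to another class cannot reduce the objective, so

$$\pi_jr_j+\sum_{k\in S}\pi_k\theta_{kj}\le\frac{(\Lambda+\Lambda')\pi_j}{J}<\pi_j. \tag{14}$$

In particular, $y_j:=\pi_j(1-r_j)>0$. For $k,j\in S$ we have

$$a_{kj}=\frac{\theta_{kj}}{1-\theta_{kj}}\le\frac{\theta_{kj}}{1-r_k}.$$

Hence, by (14),

$$\sum_{k\in S}y_ka_{kj}\le\sum_{k\in S}\pi_k\theta_{kj}<y_j.$$

The nonnegative matrix $(a_{kj})_{k,j\in S}$ therefore has spectral radius below one. So the equations $x_k=\eta_k+\sum_{j\in S}a_{kj}x_j$ have a positive solution, and the powers $x_kp_k$ meet every target in $S$. □

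Part (ii) shows that power control lowers the scheduling charge of [8] from $2\min\{1,a\}$ to $2a/(1+a)$. By part (i), nonorthogonal sequences save a further factor of two in the worst case.

## 6 Examples

**The receiver matters.** In one cell, optimal sequences make the matched filter as good as the MMSE receiver [3]. Theorem 4.1, however, is false for matched filters.

Place $K=2d+1$ links on a cycle, with $d=\lfloor3N/4\rfloor$. Let $a_{kj}=K^2$ when $j$ is one of the $d$ successors of $k$, and let $a_{kj}=0$ otherwise. With $\eta_k=1/8$, condition (4) holds for large $N$. At these powers, matched filters would require $|\mathbf s_k^T\mathbf s_j|<1/K$ for every pair. The Gram matrix would then be strictly diagonally dominant and hence nonsingular, contradicting $K>N$.

**Restricting the sequences can improve the worst equilibrium.** Let $N$ be a large power of two, and let $P_{\max}$ be large. Take two groups of $N$ links with direct gains $1$. The cross gains are $0$ within a group and $a/\gamma^*$ between groups, where $0<a<1$. Then $\lambda=\phi(a)<1/2$.

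If nodes may choose any sequence, let each group use the rows of a Hadamard matrix. At equal powers every receiver sees white interference, so every sequence is a best response. The resulting Nash equilibrium has $u_k=(1-a)u_k^0$, which tends to zero as $a\to1$.

If nodes are confined to $\mathcal Z$, Corollary 4.3 gives $u_k\ge(1/2-\delta_N)u_k^0$ at every pure equilibrium. One such equilibrium is obtained by giving the two groups the two codewords of least absolute correlation.

## 7 Conclusion

We have shown that the effective-interference condition, derived in [1, 2] for large random systems, is sufficient in every network once the sequences are assigned, up to a margin that vanishes with the processing gain. The number of nodes and the structure of the gains play no role, and one binary codebook serves all networks. The condition is the best additive one, and in the worst case it needs asymptotically half the dimensions required by orthogonal signaling.

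Theorem 4.1 is an existence result, and its margin is too large to be useful at practical processing gains. It remains open whether the margin can be reduced to $O(1/N)$, and whether the codebook can be made explicit.
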